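# Minimax rates and exact constants for uniform estimation of conditional functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the conditional means of a family of bounded functions of $Y$, such as the values of the conditional df, are Hölder in the covariate, with known order and constant. We ask how well the conditional mean of another function $\beta$ can be estimated in the uniform norm. When the design density is bounded above and below, and the conditional laws lie within constant factors of a given reference law, we find the order of the minimax risk for every integrable $\beta$. An integral test is necessary and sufficient for Stone's rate. Under the test and two further regularity conditions we obtain the exact asymptotic constant, also as an almost sure bound, using kernels that depend on the response. For a Hölder conditional df and a continuous reference law, the test selects a fractional Sobolev space, whereas linear smoothers reach Stone's rate only for functions of bounded variation. Applications include heavy-tailed regression, L-smoothing and M-smoothing.

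## 1. Introduction, formulation and examples

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)$, where $X$ has density $f_0$ on $\mathbb R^d$ and $Y$ takes values in a measurable space. Write $P_x$ for the law of $Y$ given $X=x$, and $Pf=\int f\,dP$. We wish to estimate

$$r_\beta(x)=P_x\beta=E\{\beta(Y)\mid X=x\} \tag{1.1}$$

uniformly over a closed cube $J$. We are told that $r_\gamma$ is Hölder of order $\alpha>0$, uniformly over $\gamma$ in a family $\mathcal G$. In the leading case, called the *df case*, $Y$ is real and $\mathcal G$ consists of indicators of half-lines. Put

$$h_n=(\log n/n)^{1/(2\alpha+d)},\qquad \psi_n=h_n^\alpha,\qquad \theta=d/(2\alpha+d).$$

Thus $\psi_n$ is the optimal uniform rate of Stone (1982).

For $d=1$ and $\alpha\le1$, Härdle, Janssen and Serfling (1988) showed under regularity and moment conditions that kernel estimators attain $\psi_n$ almost surely (a.s.) when $\beta$ is a finite combination of members of monotone families with smooth conditional means. They deduced the same rate for trimmed L-smoothers and for M-smoothers. This leaves three questions. Which other functionals share the rate? What is the rate for the remaining ones? And are kernel estimators efficient?

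We answer these questions when the design density is bounded above and below and the conditional laws lie in a *band*

$$\mathcal P(Q,\Lambda)=\{P:\Lambda^{-1}Q\le P\le\Lambda Q\},\qquad \Lambda>1,$$

around a given law $Q$. Let $\mathcal S$ be the span of $\mathcal G$ and the constants, and for $g\in\mathcal S$ put

$$V(g)=\inf\Big\{\sum_{i\ge1}|c_i| : g=c_0+\sum_{i\ge1}c_i\gamma_i,\ \gamma_i\in\mathcal G\Big\},$$

the sums being finite. Theorem 2.1 gives the minimax risk, up to constants, for every $\beta\in L^1(Q)$. Theorem 2.2 shows that it is $O(\psi_n)$ if and only if

$$\int_0^1K(h)\,\frac{dh}{h}<\infty,\qquad K(h)=\inf_{g\in\mathcal S}\big\{h^\alpha V(g)+h^{-d}\|\beta-g\|_2^2\big\}. \tag{1.2}$$

Here $\|\cdot\|_2$ may be read as the norm of $L^2(Q)$. Theorem 2.3 gives the exact constant under conditions (B.1) and (B.2) below. Theorem 2.4 gives a lower bound for *linear smoothers*, that is, estimators $\sum_iW_i(x)\beta(Y_i)$ whose weights depend only on the design.

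The examples below are treated in Section 3. Examples 1–4 concern a band, and Examples 1–3 are in the df case with $Q$ continuous.

**Example 1.** *Functionals that share the rate of the conditional df.* Condition (1.2) holds exactly when $\beta\circ Q^{-1}$ lies in the Sobolev space $W^{\theta,\,2/(1+\theta)}(0,1)$. For $\alpha=d=1$ this is $W^{1/3,\,3/2}$. A linear smoother can attain $\psi_n$ only if $\beta\circ Q^{-1}$ has bounded variation.

**Example 2.** *The regression function.* For $\beta(y)=y$, the rate $\psi_n$ is attainable exactly when

$$\int_0^\infty\{z\,Q(|\beta|>z)\}^{\alpha/(\alpha+d)}\,dz<\infty. \tag{1.3}$$

If $Q$ has unbounded support, no linear smoother attains it, even for Gaussian $Q$. Only the conditional df is assumed smooth here, and not the regression function itself. If $Q(|\beta|>z)\asymp z^{-\lambda}$ with $1<\lambda<2+d/\alpha$, the minimax rate is $(\log n/n)^{\alpha(\lambda-1)/\{\lambda(\alpha+d)\}}$.

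**Example 3.** *L-smoothing and M-smoothing.* Under (B.1), the exact constant extends to functionals that are strictly differentiable in the Kolmogorov metric. For a bounded monotone influence function taking more than three values, the constant at $Q$ is strictly smaller than that of any linear smoother of this function.

**Example 4.** *Bivariate responses.* Suppose the joint conditional df of $Y\in[0,1]^2$ is Hölder and $Q$ is uniform. The conditional probability that the first coordinate is below the second has minimax rate $\psi_n$ if and only if $\alpha>d$. For $\alpha<d$ the rate is $(\log n/n)^{\alpha/(\alpha+2d)}$.

**Example 5.** *No reference law.* In the df case allow all conditional laws, and let $\beta$ be bounded and continuous. Finite $p$-variation for some $p<1+2\alpha/d$ suffices for the rate $\psi_n$. Finite $(1+2\alpha/d)$-variation is necessary.

Exact uniform-norm constants for a single Hölder regression function are due to Korostelev (1993) and Donoho (1994), and for random design to Bertin (2004). We use Korostelev's independent signs and Donoho's link with optimal recovery, now for a recovery problem with values in a function space. The principle that a modulus of continuity governs linear functionals over convex models is that of Donoho and Liu (1991) and Juditsky and Nemirovski (2009). Condition (1.2) describes an interpolation space of Lions and Peetre (1964). Its identification in Example 1 is a one-dimensional form of a theorem of Cohen, Dahmen, Daubechies and DeVore (2003). Related work includes Dombry, Modeste and Pic (2023) on the whole conditional law, and Chernozhukov, Newey and Syrgkanis (2024) on conditional influence functions.

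Our method is to split $\beta$ into pieces and give each piece its own bandwidth. Rough pieces have large bias but small variance, so they receive short bandwidths. Such splitting is familiar from multilevel Monte Carlo [Heinrich (1998), Giles (2008)], and Tang and Yang (2025) use a wavelet splitting in the response for distribution regression. The main results are proved in Section 2 from four lemmas, whose proofs are in Section 4.

## 2. General results on optimal uniform rates

Let $\ell=\lceil\alpha\rceil-1$. Write $[m]_\alpha$ for the largest Hölder constant, of order $\alpha-\ell$, among the partial derivatives of $m$ of order $\ell$. Fix a bounded open cube $J'\supset J$, a class $\mathcal P$ of laws, and a countable family $\mathcal G$ of functions bounded by 1.

**Assumptions.**

(A.1) $[r_\gamma]_\alpha\le L$ on $J'$ for all $\gamma\in\mathcal G$, where $L>0$.

(A.2) $0<m_1\le f_0\le M_1$ on $J'$, where $m_1|J'|\le1$.

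(A.3) $P_x\in\mathcal P$ for all $x\in J'$.

These are always in force. For exact constants we add:

(B.1) $f_0$ has a prescribed modulus of continuity on $J'$.

(B.2) Every product of two members of $\mathcal G$ is a uniform limit of members of $\mathcal S$.

A *model* is a joint law satisfying the assumptions in force. For a family $\mathcal B$, or a single function, put

$$R_n(\mathcal B)=\inf_{\hat r}\ \sup_{\text{models}}\ E\sup_{\beta\in\mathcal B}\sup_{x\in J}|\hat r_\beta(x)-r_\beta(x)|.$$

**Remarks 2.1.** (i) Estimators may use $\alpha$, $L$, $\mathcal G$, $\mathcal P$ and the design class. We do not study adaptation to them.

(ii) All lower bounds use $f_0=m_1$ on $J'$, so they hold with or without (B.1).

(iii) We write $\|f\|_p=\sup_{P\in\mathcal P}(P|f|^p)^{1/p}$. For a band this is equivalent to the norm of $L^p(Q)$.

(iv) By (A.1), each $g\in\mathcal S$ satisfies $[r_g]_\alpha\le LV(g)$ and $|r_g(x)-r_g(x')|\le CV(g)|x-x'|^{\alpha\wedge1}$.

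We repeatedly use the inequality

$$\sum_{j,k}2^{d\min(j,k)}t_jt_k\le C\sum_j2^{jd}t_j^2, \tag{2.1}$$

which follows from $2^{d\min(j,k)}=2^{jd/2}2^{kd/2}2^{-|j-k|d/2}$.

Let $j_n$ be the largest integer with $2^{j_nd}\le\psi_n^{-2}$. Define

$$\omega_n(\beta)=\inf\Big\{\psi_n\sum_{j=0}^{j_n}2^{-j\alpha}V(g_j)+\psi_n\Big(\sum_{j=0}^{j_n}2^{jd}\|b_j\|_2^2\Big)^{1/2}+\sum_{j=0}^{j_n}\|a_j\|_1\Big\}. \tag{2.2}$$

The infimum is over $g_0,\dots,g_{j_n}\in\mathcal S$ and decompositions $g_{j+1}-g_j=a_j+b_j$, with $g_{j_n+1}=\beta$. The three terms will bound the bias, the noise, and the parts that are discarded.

**Theorem 2.1.** *Let $\mathcal P$ be a band. There are positive constants $c,C,n_0$, not depending on $\beta$, $\mathcal G$ or $Q$, such that*

$$c\,\omega_n(\beta)\le R_n(\beta)\le C\omega_n(\beta),\qquad \beta\in L^1(Q),\ n\ge n_0 .$$

*There are estimators whose uniform error is $O(\omega_n(\beta))$ a.s. under every model.*

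The upper bounds follow from the next lemma and the Borel–Cantelli lemma.

**Lemma 2.1.** *Let $\mathcal P$ be arbitrary and $s\ge2$. There are $C,n_0$ such that, for $n\ge n_0$ and $\|\beta\|_1<\infty$, some estimator has the following property under every model. Its uniform error is at most $C\omega_n(\beta)$ with probability at least $1-n^{-s}$, and is always at most $C\omega_n(\beta)/\psi_n$.*

For a function $u(x,y)$ and a law $P$, write

$$\|u\|_P^2=\iint u^2\,dP\,dx,\qquad [u]_P=\sup_{\gamma\in\mathcal G}\big[x\mapsto P(\gamma\,u(x,\cdot))\big]_\alpha,\qquad u_0=u(0,\cdot).$$

**Lemma 2.2.** *Fix $A,\varepsilon>0$. Let $P$ and $v$, which may depend on $n$, satisfy $v=0$ for $|x|\ge Ah_n$, $|v|\le\delta\le1/2$, $Pv(x,\cdot)=0$, and*

$$(1+C_*\delta)\,nm_1\|v\|_P^2\le2(\theta-\varepsilon)\log n,$$

*where $C_*$ is an absolute constant. For suitable points $x_l\in J$, not depending on $P$ or $v$, consider the joint laws with $f_0=m_1$ on $J'$ and $P_x=\{1+\sum_l\pm v(x-x_l,\cdot)\}P$.*

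*(i) The summands have disjoint supports in $x$, and (A.1) holds if $[v]_P\le L$.*

*(ii) For any functional $T$, every estimator of $T(P_x)$ has, under one of these laws, expected uniform error at least*

$$\big(\tfrac12-o(1)\big)\,\big|T((1+v_0)P)-T((1-v_0)P)\big|.$$

*The $o(1)$ term does not depend on $P$, $v$ or $T$.*

**Proof of Theorem 2.1.** It remains to prove the lower bound. We may use the norms of $L^p(Q)$ in (2.2). For $f=(f_j)_{j=0}^{j_n}$ with components in $L^1(Q)$, let $\Omega(f)$ be the infimum in (2.2) under the modified constraints

$$f_j+g_{j+1}-g_j=a_j+b_j,\qquad g_{j_n+1}=0.$$

Then $\Omega$ is a seminorm, $\Omega(f)\le\sum\|f_j\|_1$, and $\Omega(0,\dots,0,\beta)=\omega_n(\beta)$. By the Hahn–Banach theorem there are functions $|U_j|\le1$ such that $|\sum_jQ(U_jf_j)|\le\Omega(f)$ for all $f$, and $Q(\beta U_{j_n})=\omega_n(\beta)$.

Put $U_{-1}=0$. Take first $f_j=b_j$ for all $j$. Then take the vector with $g$ in place $j$ and, if $j\ge1$, with $-g$ in place $j-1$. These choices give

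$$\sum_j2^{-jd}\|U_j\|_2^2\le\psi_n^2,\qquad |Q((U_j-U_{j-1})g)|\le\psi_n2^{-j\alpha}V(g). \tag{2.3}$$

In particular $QU_j=0$, by taking $g=1$.

Let $\chi$ be smooth, with values in $[0,1]$, equal to 1 for $|x|\le1/2$ and to 0 for $|x|\ge1$. Put $\eta_j=h_n2^{-j}$ and

$$v(x,y)=c\sum_{j=0}^{j_n}\chi(x/\eta_j)\,(U_j-U_{j-1})(y).$$

Summation by parts shows that $v(x,\cdot)/c$ is a convex combination of 0 and those $U_j$ for which $|x|<\eta_j$. Hence $|v|\le c$, $v_0=cU_{j_n}$, and $n\|v\|_Q^2\le Cc^2\log n$.

By (2.3), $Q(\gamma v(x,\cdot))=c\sum_je_j\eta_j^\alpha\chi(x/\eta_j)$ with $|e_j|\le1$. At each $x$, at most one summand has nonzero derivatives. The derivatives of order $\ell+1$ are therefore bounded by $Cc|x|^{\alpha-\ell-1}$, and integration along segments gives $[v]_Q\le Cc$. For small $c$ the laws in Lemma 2.2 are models, and that lemma gives $R_n(\beta)\ge(1-o(1))\,c\,\omega_n(\beta)$. □

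To describe the functionals with rate $\psi_n$, introduce the seminorm

$$N(\beta)=\inf_{g_j\in\mathcal S}\Big\{\sum_{j\ge0}2^{-j\alpha}V(g_j)+\Big(\sum_{j\ge0}2^{jd}\|\beta-g_j\|_2^2\Big)^{1/2}\Big\}.$$

It is finite exactly when $\sum_jK(2^{-j})<\infty$, which is equivalent to (1.2). In that case $N(\beta-g_i)\to0$ for any sequence $(g_j)$ of finite cost. To see this, approximate $\beta-g_i$ by 0 for $j\le i$ and by $g_j-g_i$ for $j>i$.

**Theorem 2.2.** *For any $\mathcal P$, condition (1.2) implies that $R_n(\beta)=O(\psi_n)$, and this rate is attained a.s. If $\mathcal P$ is a band, $\beta\in L^1(Q)$ and (1.2) fails, then $R_n(\beta)/\psi_n\to\infty$.*

**Proof.** Taking $a_j=0$ in (2.2) gives

$$\omega_n(\beta)\le C\psi_nN(\beta), \tag{2.4}$$

and Lemma 2.1 proves the first assertion.

For the second, by Theorem 2.1 it suffices to deduce (1.2) from $\omega_n(\beta)=O(\psi_n)$ along a subsequence. Use the norms of $L^p(Q)$, take decompositions of cost $O(\psi_n)$, and put $\bar b_j=\sum_{k\ge j}b_k$. By (2.1),

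$$\sum_j\{2^{-j\alpha}V(g_j)+2^{jd}\|\bar b_j\|_2^2\}\le C,\qquad \|\beta-g_j-\bar b_j\|_1\to0 .$$

For fixed $j$, the functions $g_j$ have bounded oscillations and bounded means, so they are uniformly bounded. Along a diagonal subsequence $V(g_j)$ converges, $g_j$ has a weak limit $g_j^*$ in $L^2(Q)$, and $\bar b_j$ converges weakly to $\beta-g_j^*$. Since $V$ is convex, Mazur's lemma gives

$$K(2^{-j})\le2^{-j\alpha}\lim V(g_j)+2^{jd}\liminf\|\bar b_j\|_2^2.$$

Fatou's lemma now yields (1.2). □

We turn to the constant. Let $\mathcal U_P$ consist of the finite sums $u=\sum_l\phi_l(x)w_l(y)$ with $\phi_l\in C_c^\infty(\mathbb R^d)$, $w_l$ bounded and $Pw_l=0$. Define

$$\Phi_P(\beta)=\sup\{P(\beta u_0):u\in\mathcal U_P,\ [u]_P\le1,\ \|u\|_P\le1\}$$

and, for $f>0$,

$$\tau(f)=(2\theta/f)^{1/2},\qquad c(\beta,P,f)=L^\theta\tau(f)^{1-\theta}\Phi_P(\beta). \tag{2.5}$$

Rescaling $u$ and $x$ shows that $c(\beta,P,f)$ is the supremum of $P(\beta u_0)$ subject to $[u]_P\le L$ and $\|u\|_P\le\tau(f)$.

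We shall need

$$\Phi_P(\beta)\le CN(\beta),\qquad P\in\mathcal P. \tag{2.6}$$

Fix a kernel $\varphi\in C_c^\infty$ that reproduces polynomials of degree $\ell$, and put $\varphi_j=2^{jd}\varphi(2^j\cdot)$. Given $(g_j)$ of finite cost, subtract a constant from $\beta$ and all $g_j$ so that $|g_0|\le V(g_0)$, and put $g_{-1}=0$. For $u$ as in the definition of $\Phi_P$, the number $P(\beta u_0)$ differs from $\iint u\sum_j\varphi_j(g_j-g_{j-1})\,dP\,dx$ by at most $C\sum2^{-j\alpha}V(g_j)$. The Cauchy–Schwarz inequality and (2.1) give (2.6).

**Theorem 2.3.** *Assume (B.1) and (B.2). Let $\mathcal B$ be a family on which $N$ is finite. Suppose that $\mathcal B$ is totally bounded for $N$ and that its $\varepsilon$-covering numbers for $\|\cdot\|_1$ grow at most polynomially in $1/\varepsilon$. Then there are estimators such that, under every model,*

$$\limsup_n\psi_n^{-1}\sup_{\beta\in\mathcal B}\sup_{x\in J}|\hat r_\beta(x)-r_\beta(x)|\le\sup_{\beta\in\mathcal B}\sup_{x\in J}c(\beta,P_x,f_0(x))\quad\text{a.s.} \tag{2.7}$$

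*If $\mathcal P$ is a band, these estimators are asymptotically minimax, and*

$$\lim_n\psi_n^{-1}R_n(\mathcal B)=\sup_{\beta\in\mathcal B}\sup_{P\in\mathcal P}c(\beta,P,m_1). \tag{2.8}$$

For a single $\beta$, the hypotheses on $\mathcal B$ reduce to (1.2). The estimators adjust to the unknown $P_x$ and $f_0(x)$. They are obtained from a duality argument and are not given in closed form.

Call $k(z,y)=\sum_l\phi_l(z)q_l(y)$ a *response kernel* if the sum is finite, $\phi_l\in C_c^\infty$ and $q_l\in\mathcal S$. Put $\sigma_P^2(k)=\int\operatorname{Var}_Pk(z,\cdot)\,dz$.

For $g\in\mathcal S$, let $B(g,k)$ be the infimum of the numbers $b$ with the following property. On some ball about 0 containing the supports of the $\phi_l$,

$$\Big|\sum_l\int\phi_l\,m_{q_l}-m_g(0)\Big|\le b$$

for every linear map $q\mapsto m_q$ from $\mathcal S$ to functions on that ball with $[m_q]_\alpha\le V(q)$. This worst-case bias is convex in $k$. Put

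$$e_{g,k}(P,f)=LB(g,k)+\tau(f)\sigma_P(k).$$

**Lemma 2.3.** *For $g\in\mathcal S$, every law $P$ and every $f>0$, we have $\inf_ke_{g,k}(P,f)=c(g,P,f)$.*

Call random variables $Z_n$ *negligible* if, for each $\varepsilon>0$, there is $s>0$ such that $E(Z_n-\varepsilon)_+=O(n^{-s})$ uniformly over models.

**Lemma 2.4.** *Assume (B.1) and (B.2), and let $B(g,k)<\infty$. There are estimators $\hat r$ and $\hat e$ for which*

$$\sup_{x\in J}\big\{\psi_n^{-1}|\hat r(x)-r_g(x)|-e_{g,k}(P_x,f_0(x))\big\}$$

*is negligible, and $\sup_{x\in J}|\hat e(x)-e_{g,k}(P_x,f_0(x))|=o(1)$ with probability $1-O(n^{-2})$, uniformly over models.*

**Proof of Theorem 2.3.** Let $\mathcal B_n\subset\mathcal B$ be a $1/n$-net for $\|\cdot\|_1$ of polynomial size. It suffices to estimate $r_\beta$ for $\beta\in\mathcal B_n$. By Lemma 2.1 and (2.4), there is $C_0$ such that, for any fixed $g\in\mathcal S$, all the functions $r_{\beta-g}$, $\beta\in\mathcal B_n$, can be estimated within $C_0\psi_nN(\beta-g)$ with probability $1-O(n^{-2})$. By (2.6) we may also arrange that $c(\cdot,P,f)\le C_0N$ for $P\in\mathcal P$ and $f\ge m_1$.

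Give $\mathcal P$ the topology of convergence of all $P\gamma$, and give $\mathcal B$ the topology of $N$. For $B(g,k)<\infty$, the functions

$$e_{g,k}(P,f)+C_0N(\beta-g)$$

are continuous on $\mathcal B\times\mathcal P\times[m_1,M_1]$, by (B.2). Their infimum is $c(\beta,P,f)$, by Lemma 2.3 and the $N$-density of $\mathcal S$. In particular, $c$ is upper semicontinuous. The space is second countable, so a sequence $(g_i,k_i)$ gives the same infimum. Let $G_j$ be the minimum of the first $j$ of these functions.

Fix $j$. For each $x$ and $\beta\in\mathcal B_n$, choose $i\le j$ minimizing $\hat e_i(x)+C_0N(\beta-g_i)$. Add the estimator of $r_{g_i}(x)$ from Lemma 2.4 to that of $r_{\beta-g_i}(x)$. Project the sum onto the closed convex hull of $\{P\beta:P\in\mathcal P\}$, an interval of length at most $CN(\beta)$. For the resulting estimator,

$$Z_{n,j}=\max_{\beta\in\mathcal B_n}\sup_{x\in J}\big\{\psi_n^{-1}|\hat r_\beta(x)-r_\beta(x)|-G_j(\beta,P_x,f_0(x))\big\}$$

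is negligible. Now let $j=j(n)\to\infty$ so slowly that $E(Z_{n,j}-1/j)_+\le(\log n)^{-4}$ for all large $n$ and all models.

Let $\mathcal C\subset\mathcal P\times[m_1,M_1]$ be compact, and let $\bar c$ be the supremum of $c$ over $\mathcal B\times\mathcal C$. For fixed $\beta$, the open sets $\{G_j<\bar c+\varepsilon\}$ increase and cover $\mathcal C$. The $G_j$ are $C_0$-Lipschitz in $\beta$, and $\mathcal B$ is totally bounded. Hence $\limsup_j\sup_{\mathcal B\times\mathcal C}G_j\le\bar c$. For every $\varepsilon>0$, all large $n$ and all models, it follows that

$$E\sup_{\beta\in\mathcal B}\ \sup_{x\in J:\,(P_x,f_0(x))\in\mathcal C}\big(\psi_n^{-1}|\hat r_\beta(x)-r_\beta(x)|-\bar c-\varepsilon\big)_+\le(\log n)^{-4}. \tag{2.9}$$

Update the estimator only at the sample sizes $n_i=\lceil e^{\sqrt i}\rceil$. Then $n_{i+1}/n_i\to1$ and $\sum(\log n_i)^{-4}<\infty$. Take for $\mathcal C$ the image of $J$ under the continuous map $x\mapsto(P_x,f_0(x))$. Markov's inequality and the Borel–Cantelli lemma give (2.7). A band is compact, by weak-* compactness of its densities, so (2.9) also gives the upper bound in (2.8).

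For the lower bound, take $P\in\mathcal P$ and $u\in\mathcal U_P$ with $[u]_P\le L$ and $\|u\|_P<\tau(m_1)$. Put

$$P'=(1-\varepsilon)P+\varepsilon Q,\qquad v=\psi_n\,u(x/h_n,y)\,\frac{dP}{dP'}(y). \tag{2.10}$$

For large $n$ the laws $(1\pm v)P'$ lie in the band. Moreover $[v]_{P'}\le L$, $\sup|v|\to0$, and $n\|v\|_{P'}^2\le\|u\|_P^2\log n/(1-\varepsilon)$. For small $\varepsilon$, Lemma 2.2 gives $\liminf R_n(\beta)/\psi_n\ge P(\beta u_0)$. Take suprema over $u$, $P$ and $\beta$. □

Finally we consider linear smoothers. Let $\kappa$ be the best constant in

$$|\phi(0)|\le\kappa\,[\phi]_\alpha^\theta\,\|\phi\|_{L^2}^{1-\theta},\qquad\phi\in C_c^\infty(\mathbb R^d). \tag{2.11}$$

It is finite, as one sees by smoothing with $\varphi$ and rescaling. Put

$$V_Q(\beta)=\sup\{Q(\beta w):w\text{ bounded},\ Qw=0,\ |Q(\gamma w)|\le1\text{ for all }\gamma\in\mathcal G\}.$$

**Theorem 2.4.** *Let $\mathcal P$ be a band, and let $\beta$ have variance $\sigma^2\in(0,\infty)$ under $Q$. Put $\Psi=\kappa V_Q(\beta)^\theta\sigma^{1-\theta}\in(0,\infty]$.*

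*(i) The maximal risk $R_n'$ of any sequence of linear smoothers satisfies $\liminf R_n'/\psi_n\ge L^\theta\tau(m_1)^{1-\theta}\Psi$.*

*(ii) If $V_Q(\beta)<\infty$, then $\Phi_Q(\beta)\le\Psi$. The inequality is strict unless*

$$\sigma^2\ge V_Q(\beta)\sup_{\gamma\in\mathcal G}|\operatorname{Cov}_Q(\beta,\gamma)|. \tag{2.12}$$

The map $u\mapsto u\,dP/dQ$ shows that $\Phi_P\le\Lambda^{(1-\theta)/2}\Phi_Q$ on the band. So whenever Theorem 2.3 applies to $\beta$ and (2.12) fails, no linear smoother is asymptotically minimax for $\Lambda$ near 1.

**Proof.** (i) Take $0<V'<V_Q(\beta)$, $0<\sigma'<\sigma$ and $0<\varepsilon<1$. Choose bounded centered $w,w'$ with

$$Q(\beta w)=Q(\beta w')=1,\qquad \sup_\gamma|Q(\gamma w)|\le1/V',\qquad Qw'^2\le\sigma'^{-2}.$$

Take $\phi\in C_c^\infty$ with $[\phi]_\alpha\le LV'$ and $\|\phi\|_{L^2}<\tau(m_1)\sigma'(1-\varepsilon)^{1/2}$. Put $m(x)=\psi_n\sum_l\pm\phi((x-x_l)/h_n)$. By Lemma 2.2(i), $P_x=(1+m(x)w)Q$ defines a model for large $n$. Write it as the mixture

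$$P_x=(1-\varepsilon)\Big(1+\frac{m(x)w'}{1-\varepsilon}\Big)Q+\varepsilon\Big(1+\frac{m(x)(w-w')}{\varepsilon}\Big)Q.$$

Under the second component $\beta$ has mean $Q\beta$. Replace every response drawn from that component by a new symbol $*$, and set $\beta(*)=Q\beta$. This leaves $r_\beta$ unchanged, and by Jensen's inequality it does not increase the risk of a linear smoother.

The new experiment is that of Lemma 2.2, with base law $(1-\varepsilon)Q+\varepsilon\delta_*$ and $v=\psi_n\phi(x/h_n)w'/(1-\varepsilon)$, where $w'(*)=0$. Thus $\liminf R_n'/\psi_n\ge\phi(0)$. Optimize over $\phi$, $V'$, $\sigma'$ and $\varepsilon$.

(ii) Let $u$ be as in the definition of $\Phi_Q$, and put $m(x)=Q(\beta u(x,\cdot))$. Then $[m]_\alpha\le V_Q(\beta)$ and $\|m\|_{L^2}\le\sigma$, so (2.11) gives $\Phi_Q(\beta)\le\Psi$.

Suppose $m(0)\to\Psi$ along a sequence of such $u$. Then $\|m\|_{L^2}\to\sigma$, and by orthogonality $\|u-m(\beta-Q\beta)/\sigma^2\|_Q\to0$. Fix $\gamma$ with $\varrho=\operatorname{Cov}_Q(\beta,\gamma)\ne0$, and put $\tilde m(x)=\sigma^2Q(\gamma u(x,\cdot))/\varrho$. Then $\|\tilde m-m\|_{L^2}\to0$ and $[\tilde m]_\alpha\le\sigma^2/|\varrho|$. Applying (2.11) to $\tilde m-m$ gives $\tilde m(0)\to\Psi$. Applying it to $\tilde m$ then gives $V_Q(\beta)\le\sigma^2/|\varrho|$. □

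## 3. Optimal rates in selected applications

In the df case take $\mathcal G=\{1(y\le t):t\text{ rational}\}$, so that (B.2) holds. In Sections 3.1–3.4 we are in this case, $\mathcal P$ is a band and $Q$ is continuous. Put $\tilde\beta=\beta\circ Q^{-1}$, where $Q^{-1}$ is the quantile function.

Here $V_Q(\beta)$ is the essential variation of $\tilde\beta$. By approximation in $L^2(Q)$, the infima defining $K$, $N$ and $\omega_n$ may be taken over all functions of bounded variation, with $V$ the total variation.

### 3.1. General linear functionals

**Theorem 3.1.** *Let $\beta\in L^1(Q)$ and $q=2/(1+\theta)$. Then $R_n(\beta)=O(\psi_n)$ if and only if*

$$\int_0^1\!\!\int_0^1\frac{|\tilde\beta(s)-\tilde\beta(t)|^q}{|s-t|^{1+\theta q}}\,ds\,dt<\infty. \tag{3.1}$$

**Proof.** For a dyadic interval $I$, let $H_I$ be its Haar function with values $\pm1$, and put $c_I=\int\tilde\beta H_I$. For $0<\theta<1/q$, the Haar characterization of $W^{\theta,q}$ says that (3.1) is equivalent to $\sum_I|c_I|^q|I|^{1-q-\theta q}<\infty$ [Triebel (2010), Chapter 2]. With our exponents this reads

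$$\sum_I|c_I|^q/|I|<\infty. \tag{3.2}$$

Put $t=h^{\alpha+d}$. Under (3.2), retaining the Haar terms with $|c_I|>t$ gives

$$K(h)\le C\sum_I\min\{h^\alpha|c_I|,\ h^{-d}c_I^2\}/|I|.$$

Integration against $dh/h$ gives at most a multiple of the sum in (3.2).

Conversely, let $\mathcal F$ be a finite family of intervals with $t<|c_I|\le2t$. Its minimal members form a disjoint family $\mathcal M$. Summing over ancestors shows that

$$S:=\sum_{\mathcal M}|I|^{-1}\ge\tfrac12\sum_{\mathcal F}|I|^{-1}.$$

The function $w=\sum_{\mathcal M}\operatorname{sign}(c_I)H_I/|I|$ has primitive bounded by $1/2$. Also $\int w^2=S$ and $\int\tilde\beta w\ge tS$. Thus $tS\le V(g)/2+\|\beta-g\|_2S^{1/2}$ for every $g$. Since $h^\alpha t=h^{-d}t^2=t^q$, we get $K(h)\ge t^qS/4$.

Let $\mathcal F$ increase and integrate against $dh/h$. Under (1.2), the part of (3.2) with $|c_I|\le1$ is then finite. Only finitely many $|c_I|$ exceed 1, because $\tilde\beta$ is integrable. Apply Theorem 2.2. □

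Together with Theorem 2.4(i), this proves the claims of Example 1.

Now let $\tilde\beta$ be bounded and nondecreasing. Then $\sigma^2=\int\varrho\,d\tilde\beta$, where $\varrho(s)=\int_s^1(\tilde\beta-Q\beta)$ is concave. Condition (2.12) forces $d\tilde\beta$ to be carried by the interval on which $\varrho$ is maximal. Inside that interval $\tilde\beta=Q\beta$. So (2.12) fails whenever $\tilde\beta$ takes more than three essential values.

### 3.2. Regression and higher moments

**Theorem 3.2.** *Let $\beta\in L^1(Q)$ be monotone on each of finitely many intervals partitioning $\mathbb R$. Then $R_n(\beta)=O(\psi_n)$ if and only if (1.3) holds.*

**Proof.** Put $H(z)=Q(|\beta|-z)_+$ and $a=\alpha/(\alpha+d)$. We have

$$zQ(|\beta|>2z)\le H(z)\le\sum_{k\ge0}2^kz\,Q(|\beta|>2^kz).$$

Since $a<1$, it follows that (1.3) is equivalent to $\int H^a<\infty$. Both this condition and (1.2) imply $\beta\in L^2(Q)$, which we may therefore assume. Let

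$$K_1(h)=\inf_{z\ge0}\{h^\alpha z+h^{-d}Q(|\beta|-z)_+^2\}=\int_0^\infty\min\{h^\alpha,\,2h^{-d}H(z)\}\,dz.$$

Clipping $\beta$ at $\pm z$ shows that $K\le CK_1$. Conversely, if $\|\beta-g\|_2\le1$, then $|g|\le V(g)+C$. Every other $g$ costs at least $h^{-d}\ge cK_1(h)$. Hence $K_1(h)\le CK(h)+Ch^\alpha$. By Fubini's theorem, $\int_0^1K_1(h)\,dh/h$ is finite exactly when $\int H^a$ is. □

The next lemma evaluates $\omega_n$ when approximation follows a power law. It applies to any $\mathcal G$ and any band.

**Lemma 3.1.** *Let $-1<\mu<d/\alpha$, $\nu>0$ and $\mu\le2\nu$. Suppose there are $g_z\in\mathcal S$, $z>0$, with $V(g_z)\le Cz$ and $\|g_{z'}-g_z\|_2^2\le Cz^{-\mu}$ for $z\le z'\le2z$. Suppose that for large $z$ we have $\|\beta-g_z\|_1\le Cz^{-\nu}$, and that there are uniformly bounded $w_z$ with $Qw_z=0$ and*

$$Q(\beta w_z)\ge cz^{-\nu},\qquad \sup_\gamma|Q(\gamma w_z)|\le Cz^{-\nu-1},\qquad Qw_z^2\le Cz^{\mu-2\nu}.$$

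*Then $R_n(\beta)\asymp(\log n/n)^{\alpha\nu/\{d(\nu+1)+\alpha(2\nu-\mu)\}}$.*

**Proof.** Define $z$ and $\eta$ by $\eta^\alpha=z^{-\nu-1}$ and $n\eta^dz^{\mu-2\nu}=\log n$. The asserted rate is $z^{-\nu}$, and $(\log n/n)^{1/d}\le\eta\le h_n$. The lower bound is Lemma 2.2 with $v=c\chi(x/\eta)w_z$.

For the upper bound, use in (2.2) the functions $g_{z_j}$, where

$$z_j=z\min(1,\eta/\eta_j)^{(\alpha+d)/(1+\mu)},\qquad \eta_j=h_n2^{-j}.$$

Put their increments into the $b_j$, and the final remainder into $a_{j_n}$. While $\eta_j\ge\eta$, the terms of the first two sums are bounded by geometric sequences with ratio $2^{(d-\mu\alpha)/(1+\mu)}>1$. After that, the bounds for the first sum decrease geometrically and the terms of the second vanish. Each of the three parts of (2.2) is therefore $O(z^{-\nu})$. □

For the tails in Example 2, let $g_z$ be $\beta$ clipped at $\pm z$, and let $w_z$ be $\operatorname{sign}(y)1(|y|>z)$ minus its mean. The lemma applies with $\mu=\lambda-2$ and $\nu=\lambda-1$.

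### 3.3. The conditional df

Assume (B.1). For the indicator $\beta$ of an interval, $N(\beta)\le C(2^{-j\alpha}+2^{jd/2}\|\beta\|_2)$ for every $j$. Hence the indicators of all half-lines satisfy the hypotheses of Theorem 2.3.

For the indicator $\beta$ of a half-line, with variance $\sigma^2>0$ under $P$, we have $\Phi_P(\beta)=\kappa\sigma^{1-\theta}$. The upper bound follows from (2.11), and the lower bound from $u=\phi\,(\beta-P\beta)/\sigma^2$. The minimax constant for the whole conditional df is thus $\kappa L^\theta\{\tau(m_1)/2\}^{1-\theta}$.

### 3.4. L-smoothing and M-smoothing

The topology of the band is that of the Kolmogorov distance $d_K$. Suppose that for each $P\in\mathcal P$ there is $\beta_P$ of bounded variation such that

$$T(P')-T(P'')-(P'-P'')\beta_P=o(d_K(P',P''))\quad\text{as }P',P''\to P\text{ in }\mathcal P. \tag{3.3}$$

**Theorem 3.3.** *Under (B.1) and (3.3), the minimax expected uniform error for estimating $T(P_x)$, divided by $\psi_n$, converges to $\sup_{P\in\mathcal P}c(\beta_P,P,m_1)$. For suitable estimators, this number also bounds the upper limit of the normalized uniform error a.s.*

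**Proof.** For the lower bound, use (2.10), Lemma 2.2 and (3.3), and let $\varepsilon\to0$.

For the upper bound, fix $\varepsilon>0$. By compactness and the upper semicontinuity of $c$, we can cover $\mathcal P$ by finitely many balls with centers $P_i$ such that two things hold on each doubled closed ball. The remainder in (3.3), with $\beta_{P_i}$, is at most $\varepsilon d_K$. And $c(\beta_{P_i},\cdot,m_1)\le c(\beta_{P_i},P_i,m_1)+\varepsilon$.

Lemma 2.1, applied to a net of half-lines and followed by projection onto $\mathcal P$, gives $\hat P_x\in\mathcal P$ with $\sup_xd_K(\hat P_x,P_x)\le C\psi_n$ with probability $1-O(n^{-2})$. Choose a ball containing $\hat P_x$, and use

$$T(\hat P_x)+\hat r_{\beta_{P_i}}(x)-\hat P_x\beta_{P_i}.$$

This estimator is bounded. On the event just described, and for large $n$, its error is within $C\varepsilon\psi_n$ of that of $\hat r_{\beta_{P_i}}(x)$. Apply (2.9) to each doubled ball. Finally, let $\varepsilon\to0$ so slowly that the expected excess is at most $(\log n)^{-3}$, and update at the sizes $n_i$ as before. □

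Consider the L-functional $T=\int_0^1J_0(s)F^{-1}(s)\,ds$. Let $J_0$ be bounded, have finitely many discontinuities, and vanish near 0 and 1. Let the support of $Q$ be an interval. If $F_1,F_2$ are the dfs of $P',P''$, then

$$T(P')-T(P'')=-\int(F_1-F_2)\bar J\,dy,$$

where $\bar J(y)$ is the average of $J_0$ between $F_1(y)$ and $F_2(y)$. By dominated convergence, $\bar J\to J_0\circ F$ in $L^1(dy)$. So (3.3) holds with $\beta_P(y)=\int_{-\infty}^yJ_0\circ F$.

Next let $T$ solve $\int\psi(y-T)\,dP(y)=0$. Let $\psi$ be bounded, nondecreasing and absolutely continuous, taking both signs. Let $Q$ have a bounded positive density. The quantity $\int\psi'(y-t)\,dP(y)$ is positive and jointly continuous in $(t,P)$, and translation of $\psi$ is continuous in total variation. The mean value theorem then gives (3.3), with $\beta_P(y)=\psi(y-T)/\int\psi'(\cdot-T)\,dP$.

In the M-case, and in the L-case with $J_0\ge0$ and $\int J_0>0$, the function $\beta_Q\circ Q^{-1}$ is monotone, continuous and nonconstant. By Section 3.1, the inequality in Theorem 2.4(ii) is then strict.

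### 3.5. Bivariate responses

Let $Q$ be uniform on $[0,1]^2$, let $\mathcal P$ be a band, and let $\mathcal G$ consist of the indicators of lower-left quadrants with rational corners. Take $\beta=1(y_1<y_2)$.

For $z\ge1$, a staircase with $\lceil z\rceil$ steps gives $V(g_z)\le Cz$ and $\|\beta-g_z\|_1+\|\beta-g_z\|_2^2\le C/z$. Put $g_z=0$ for $z<1$. Define $w_z$ by placing, on each of the $\lceil z\rceil$ diagonal squares, a rescaled copy of

$$1(y_1<y_2)-(y_2-y_1)-\tfrac12.$$

This function has zero marginals, so only the square containing the corner of a quadrant contributes to $Q(\gamma w_z)$. The bounds required in Lemma 3.1 therefore hold with $\mu=\nu=1$, which gives the rate of Example 4 for $\alpha<d$.

Testing against $w_z$ also shows that every $g$ has $V(g)\ge cz$ or $\|\beta-g\|_2^2\ge c/z$. Hence $K(h)\asymp h^{(\alpha-d)/2}$, and (1.2) holds exactly when $\alpha>d$. Since $V_Q(\beta)=\infty$, linear smoothers miss $\psi_n$ for every $\alpha$.

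### 3.6. Arbitrary conditional laws

**Theorem 3.4.** *In the df case, let $\mathcal P$ contain all laws, and let $\beta$ be bounded and continuous. If $\beta$ has finite $p$-variation for some $1\le p<1/\theta$, then $R_n(\beta)=O(\psi_n)$, and this rate is attained a.s. If $R_n(\beta)=O(\psi_n)$, then $\beta$ has finite $1/\theta$-variation.*

**Proof.** Cut the line each time $\beta$ has moved by $\varepsilon$, and move the cuts slightly to rational points. This gives $g\in\mathcal S$ with $\sup|\beta-g|\le2\varepsilon$ and $V(g)\le C\varepsilon^{1-p}$. Thus $K(h)\le Ch^{2(\alpha+d)/(p+1)-d}$. The exponent is positive when $p<1/\theta$, and Theorem 2.2 applies.

Conversely, take finitely many disjoint closed intervals across which $\beta$ changes by $\delta_i>0$ in absolute value. Put $S=\sum\delta_i^{1/\theta}$. Let $P$ give mass $\delta_i^{1/\theta}/(2S)$ to each endpoint of the $i$th interval. Let $w_iP$ be the difference of the unit masses at these two endpoints, oriented so that $P(\beta w_i)=\delta_i$. The function

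$$u=\sum_i\delta_i^{2\alpha/d}\chi(x/\delta_i^{2/d})\,w_i$$

has $[u]_P\le C$, $\|u\|_P\le CS$ and $P(\beta u_0)=S$. Hence $\Phi_P(\beta)\ge cS^\theta$. The argument at (2.10), now with $P'=P$, gives $\liminf R_n(\beta)/\psi_n\ge cS^\theta$. So $S$ is bounded. Splitting any partition into its odd and even intervals completes the proof. □

## 4. Proofs of Lemmas 2.1–2.4

Estimators are computed on a grid in $J$ of mesh at most $n^{-(\alpha\vee1)/d}$, called the *fine grid*, and extended by the nearest grid point. This grid has polynomially many points.

**Proof of Lemma 2.1.** Take a decomposition in (2.2) of cost at most $\omega$. For $P,P'\in\mathcal P$,

$$|P\beta-P'\beta|\le2V(g_0)+2\sum_j(\|a_j\|_1+\|b_j\|_2)\le C\omega/\psi_n.$$

This settles the case $\omega_n(\beta)=0$. Otherwise take $\omega=2\omega_n(\beta)$. Projecting the final estimator onto the closed convex hull of $\{P\beta\}$ gives the deterministic bound.

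Subtract a constant from $\beta$ and all $g_j$ so that $|g_0|\le V(g_0)$. Put $g_{-1}=a_{-1}=0$ and $b_{-1}=g_0$.

For $-1\le j<j_n$, let $W_{ij}(x)$ be the least squares local polynomial weights of degree $\ell$ on the cube with center $x$ and half-side $H_j=C_1h_n2^{-j}$. Here $nH_j^d\ge C_1^d\log n$. Apply Bernstein's inequality to the entries of the Gram matrices, using (A.2). For large $C_1$, with probability at least $1-n^{-s}/2$, the following holds for all grid points and all $j$:

- the cube contains at most $CnH_j^d$ design points;
- the weights reproduce polynomials of degree $\ell$;
- $|W_{ij}|\le C/(nH_j^d)$.

Condition on such a design, and put

$$Z_i=\sum_{j=-1}^{j_n-1}W_{ij}(x)\,b_j(Y_i).$$

Since $b_j=g_{j+1}-g_j-a_j$, polynomial reproduction gives

$$\Big|\sum_iEZ_i-r_\beta(x)\Big|\le C\sum_{j<j_n}\{H_j^\alpha V(g_{j+1}-g_j)+\|a_j\|_1\}+\|a_{j_n}\|_1+\|b_{j_n}\|_2\le C\omega.$$

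The last step uses $\psi_n^22^{j_nd}\ge2^{-d}$. By (2.1) and $1/(nh_n^d)=\psi_n^2/\log n$,

$$\sum_iEZ_i^2\le\frac C{nh_n^d}\sum_{j,k}2^{d\min(j,k)}\|b_j\|_2\|b_k\|_2\le\frac{C\omega^2}{\log n}.$$

Let $\hat r(x)$ be the sum of the $Z_i$ after clipping each at $\pm\omega/\log n$. Clipping changes the mean by at most $(\log n/\omega)\sum EZ_i^2\le C\omega$. Bernstein's inequality bounds the centered sum by $C\omega$ at all grid points, with probability at least $1-n^{-s}/2$.

Finally, $V(g_{j_n})\le\omega n^{\alpha/d}$ and $\|\beta-g_{j_n}\|_1\le C\omega$. By Remark 2.1(iv), $r_\beta$ changes by at most $C\omega$ between any point and its nearest grid point. □

**Proof of Lemma 2.2.** Choose $M\asymp h_n^{-d}$ points $x_l$ so that the balls of radius $Ah_n$ about them lie in $J$ and are at least $2^{1/(\alpha-\ell)}Ah_n$ apart. If $[v]_P\le L$, the derivatives of order $\ell$ of each bump $P(\gamma v(x-x_l,\cdot))$ are bounded by $L(Ah_n)^{\alpha-\ell}$. This gives the Hölder inequality for two points in different balls. For all other pairs it is the inequality for a single bump. This proves (i).

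For (ii), make the signs independent and uniform. Replace the sample by a Poisson sample of mean size $n'=n+n^{2/3}$, which has at least $n$ points with probability tending to 1. The experiments in different balls are now independent.

In one ball, the two intensities are $(1\pm v)\pi$, where $\pi=n'm_1\,dx\,dP$. Put $I=\int v^2d\pi$. The Hellinger affinity of the two laws is

$$\rho=\exp\Big\{-\int\big(1-\sqrt{1-v^2}\big)d\pi\Big\}\ge\exp\{-(1+\delta^2)I/2\}.$$

Their normalized geometric mean is the Poisson law with intensity $\sqrt{1-v^2}\,\pi$. Under it, the log likelihood ratio $S$ has variance $O(I)$. Its mean is $O(\delta I)$, because $\int v\,d\pi=0$. By Jensen's inequality, the Bayes error for one sign is

$$\tfrac12\rho\,Ee^{-|S|/2}\ge\tfrac12\exp\{-(1+C_*\delta)I/2-C\sqrt I\}\ge n^{-\theta+\varepsilon-o(1)}.$$

Since $M=n^{\theta-o(1)}$, the probability of recovering all signs tends to 0. An estimator whose uniform error is less than half the separation in (ii) would recover them all. □

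**Proof of Lemma 2.3.** Write $\tau=\tau(f)$ and $e=\inf_ke_{g,k}(P,f)$. Let $u\in\mathcal U_P$ satisfy $[u]_P\le L$ and $\|u\|_P\le\tau$. Apply the definition of $B$ to $m_q(z)=P(q\,u(z,\cdot))/L$. With the Cauchy–Schwarz inequality, this gives $P(gu_0)\le e_{g,k}(P,f)$. Hence $c(g,P,f)\le e$.

For the converse, let $\mathbb H=L^2(\mathbb R^d;L_0^2(P))$, where $L^2_0(P)$ is the space of centered functions. Then $\tau\sigma_P(k)$ is the maximum of $\iint ku\,dP\,dx$ over the weakly compact ball of radius $\tau$ in $\mathbb H$.

The minimax theorem of Fan (1953) allows infimum and maximum to be exchanged when the function is convex in one variable, and concave and upper semicontinuous in another that ranges over a compact convex set. So there is $u$ in this ball with

$$LB(g,k)+\iint ku\,dP\,dx\ge e\qquad\text{whenever }B(g,k)<\infty. \tag{4.1}$$

Such $k$ exist, since $B(g,\varphi_jg)\le C2^{-j\alpha}V(g)$. Put $m_q(z)=P(q\,u(z,\cdot))$.

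Suppose $\zeta\in C_c^\infty$ satisfies $|\int\zeta m|\le b[m]_\alpha$ for all $m$ on some ball containing its support. Then $B(g,k+t\zeta\gamma)\le B(g,k)+|t|b$. Letting $t\to\pm\infty$ in (4.1) gives $|\int\zeta m_\gamma|\le Lb$.

Let $\rho_\varepsilon$ be a nonnegative mollifier, and let $\partial$ be a derivative of order $\ell$. Apply the last bound to

$$\zeta=\partial\rho_\varepsilon(x-\cdot)-\partial\rho_\varepsilon(x'-\cdot),\qquad b=|x-x'|^{\alpha-\ell}.$$

We find that $u^\varepsilon=\rho_\varepsilon*u$ satisfies $[u^\varepsilon]_P\le L$. Also $\|u^\varepsilon\|_P\le\tau$.

The functions $\rho_\varepsilon*m_g$ are bounded in $L^2$ and in $[\cdot]_\alpha$. They are therefore locally bounded and equicontinuous, and $m_g$ has a continuous version. Taking $k=\varphi_jg$ in (4.1) and letting $j\to\infty$ gives $m_g(0)\ge e$.

The map $u^\varepsilon$ is smooth into $L_0^2(P)$, and it vanishes at infinity together with all its derivatives. Cut it off smoothly far from the origin. The ranges of its derivatives are then compact, and we may project onto a large finite-dimensional space of bounded centered functions. This approximates $u^\varepsilon$ by members of $\mathcal U_P$, both in $\mathbb H$ and uniformly with derivatives up to order $\ell+1$.

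Since $|P(\gamma w)|\le(Pw^2)^{1/2}$, the approximation also holds for $[\cdot]_P$. Therefore $(\rho_\varepsilon*m_g)(0)\le c(g,P,f)$. Letting $\varepsilon\to0$ gives $e\le c(g,P,f)$. □

**Proof of Lemma 2.4.** Write $h=h_n$ and $k=\sum_l\phi_lq_l$. Let $D$ be a ball about 0 containing the supports of the $\phi_l$. All error terms below are uniform over points and models. By (B.2) and Remark 2.1(iv), the conditional means and covariances of the $q_l$ are equicontinuous in $x$, uniformly over models.

For $x$ in the fine grid, put $z_i=(X_i-x)/h$. Let $n_x$ be the number of $z_i$ in $D$, and put

$$\mu_x=\frac{|D|}{n_x}\sum_{z_i\in D}\delta_{z_i}.$$

Apply Bernstein's inequality to the numbers of $z_i$ in cubes of side $1/\log n$, and use (B.1). With probability $1-O(n^{-2})$, we have $n_x/(nh^d|D|)=f_0(x)+o(1)$, and $\mu_x$ is within $o(1)$ of Lebesgue measure on $D$ in the bounded Lipschitz metric. Condition on such a design.

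Choose polynomials $p_l$ of degree at most $\ell$ so that $(\phi_l+p_l)\mu_x-\phi_l\,dz$ annihilates all polynomials of that degree. The Gram matrices converge to a nonsingular limit, so $p_l=o(1)$ on $D$. Define

$$\hat r(x)=\frac{|D|}{n_x}\sum_{z_i\in D}\sum_l(\phi_l+p_l)(z_i)\,q_l(Y_i).$$

At the end we project this onto $[\inf g,\sup g]$, and use any value in that interval when it is undefined. Events of probability $O(n^{-2})$ are then harmless.

*Bias.* The functions $m_q(z)=r_q(x+hz)$ satisfy $[m_q]_\alpha\le L\psi_nV(q)$ on any fixed ball, for large $n$. After we subtract Taylor polynomials and divide by $\psi_n$, the $m_{q_l}$ lie in a fixed compact subset of $C(\bar D)$. The conditional mean of $\hat r(x)$ is therefore $\sum_l\int\phi_lm_{q_l}+o(\psi_n)$. So the bias is at most $(LB(g,k)+o(1))\psi_n$.

*Noise.* Choose a subgrid with mesh of order $h/\log n$. It has $n^{\theta+o(1)}$ points. For $x'$ in this subgrid put

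$$\xi(x')=\frac1{nh^df_0(x')}\sum_{i,l}\phi_l\Big(\frac{X_i-x'}h\Big)\{q_l(Y_i)-r_{q_l}(X_i)\}.$$

Let $x'$ be the subgrid point nearest to $x$. The centered version of $\hat r(x)$ differs from $\xi(x')$ by a sum of $O(nh^d)$ independent centered terms, each of size $o(1/(nh^d))$. By Hoeffding's inequality, this difference is $o(\psi_n)$ throughout the fine grid with probability $1-O(n^{-2})$.

The summands of $\xi(x')$ are $O(\psi_n^2/\log n)$. With $t(x')=\tau(f_0(x'))\sigma_{P_{x'}}(k)$, its variance is

$$\{t(x')^2+o(1)\}\,\frac{\psi_n^2}{2\theta\log n}.$$

The numbers $t(x')$ are uniformly bounded. For every $\varepsilon>0$, Bernstein's inequality therefore gives $s>0$ such that

$$P\{|\xi(x')|>(t(x')+\varepsilon)\psi_n\}\le2n^{-\theta-s}.$$

With a large constant in place of $\varepsilon$, the bound becomes $n^{-3}$. Summing both bounds over the subgrid, and adding the bias, proves negligibility on the fine grid. Equicontinuity and Remark 2.1(iv) extend it to $J$.

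Finally, estimate $f_0(x)$ by $n_x/(nh^d|D|)$, and the covariances of the $q_l$ by their sample values over $z_i\in D$. By Hoeffding's inequality and equicontinuity, all these errors are $o(1)$ with probability $1-O(n^{-2})$. Substitution into $e_{g,k}$ gives $\hat e$. □
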